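# Spike-time jitter and the limits of decision making with correlated neural populations

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlated spiking limits what can be learned by counting spikes, but an ideal observer can sometimes avoid this limit by recognizing shared spikes. How much of that advantage survives when shared spikes are jittered in time? We study pools of $N$ exchangeable Poisson neurons with an arbitrary distribution of shared-event sizes and independent jitter of bounded density. The stimulus scales the rates only, and we measure the optimal decision time at fixed accuracy in the limit of a weak stimulus. If the Fourier transform of the jitter has no zeros, performance saturates with $N$ exactly when the total event rate is finite. We then find sharp scaling laws when the sizes of small events follow a power law of index $\alpha\in(0,1)$. Without jitter, decision time is of order $N^{-1}$ if neurons also fire private spikes, and $N^{-\alpha}$ otherwise. Jitter of smoothness order $\beta\ge1$ changes these to $N^{-(2-\alpha)/d}$ and $N^{-\alpha/d}$, where $d=2+(2\beta-1)\alpha$, and a filter followed by a nonlinearity and an integrator attains both rates. Under Gaussian jitter of any width, no decision rule gains more than a power of $\log N$ from such a population.

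## 1 Introduction

Sensory decisions draw on many noisy neurons. If these neurons are independent, the time needed to reach a given accuracy is inversely proportional to their number. If they are positively correlated, the benefit of summing their spikes saturates [2]. The covariance structures that cause saturation for linear readouts have been identified [3], and there is evidence for them in cortex [4]. Nonlinear readouts, however, can extract information that linear ones miss [5]. Covariances therefore leave open how well a decision could be made.

Cain and Shea-Brown [1] demonstrated this with two models of correlated Poisson spiking [6] that have identical pairwise statistics. In the subtractive (MIP) model, even the optimal sequential test saturates. In the additive (SIP) model, that test counts each synchronous volley as one spike, and does almost as well as it would with independent neurons. They raised two questions. First, which features of a general correlation structure determine the outcome? They conjectured that the decay of the joint cumulants is a signature. Second, what happens if shared spikes are jittered?

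The second question changes the nature of the problem. With exact synchrony, the observer sees which spikes belong together. With jitter, the likelihood is a sum over all ways of assigning spikes to unseen events, and evidence no longer arrives in independent increments. Jittered models and their cumulants are well understood [7, 8], but we know of no earlier determination of how their optimal performance scales with population size.

We address both questions for weak stimuli, in a family that contains SIP and MIP. For jitter whose Fourier transform has no zeros, we find an exact criterion for saturation. It does not depend on the jitter, and it differs from the conjectured signature. When performance does not saturate, jitter can change its rate of improvement. We determine this rate for power-law event sizes and jitter of finite smoothness, and show that it is only polylogarithmic for Gaussian jitter. One consequence is that the good performance of the additive model is fragile. An arbitrarily weak power-law component and an arbitrarily narrow Gaussian jitter each leave its exponent unchanged, but together they reduce the gain from $N$ neurons to a power of $\log N$.

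## 2 Models of correlated spiking and decision making

### 2.1 Model neural populations

Let $\Lambda$ be a probability measure on $[0,1]$, and set

$$b=\Lambda(\{0\}),\qquad \nu(dx)=x^{-1}\Lambda(dx)\quad\text{on }(0,1].$$

Let $h$ be a bounded probability density on $\mathbb R$, with Fourier transform $\hat h(\xi)=\int h(t)e^{-i\xi t}dt$. A pool of $N$ neurons with rate $\lambda$ is generated as follows.

1. Each neuron fires independent *private* Poisson spikes at rate $b\lambda$.
2. *Shared events* $(t,x)$ form a Poisson process on $\mathbb R\times(0,1]$ with intensity $\lambda\,dt\,\nu(dx)$.
3. Each neuron joins the event $(t,x)$ with probability $x$. If it joins, it fires at time $t+J$, where $J$ has density $h$. All these choices are independent.

Every neuron then fires a Poisson train of rate $\lambda$, and $\Lambda(dx)$ is the fraction of its spikes that come from events of size $x$. The additive model is $\Lambda=(1-\rho)\delta_0+\rho\delta_1$, and the subtractive model is $\Lambda=\delta_\rho$.

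This is a thinning-and-shift model in the sense of [7, 8]. Describing exchangeable synchrony by a mixing measure follows Becker et al. [9], and the normalization is that of Pitman's coalescents [10].

Over long windows, the joint cumulant of the counts of $k$ distinct neurons, per unit time, is

$$\kappa_k=\lambda\int x^{k-1}\Lambda(dx).\tag{1}$$

It does not depend on $h$. In particular, the pairwise correlation is $\rho=\int x\,\Lambda(dx)$.

Two classes of models will be important.

- We say that $\Lambda$ has **index** $\alpha\in(0,1)$ if, on some interval $(0,x_0]$, it has a density between two positive multiples of $x^{-\alpha}$. The rest of $\Lambda$, including $b$, is arbitrary.
- We say that the jitter has **order** $\beta\ge1$ if $\hat h$ is $C^1$, $|\hat h(\xi)|\asymp(1+|\xi|)^{-\beta}$ and $|\hat h'(\xi)|\lesssim(1+|\xi|)^{-\beta-1}$. Exponential jitter has order 1, Laplace jitter has order 2, and gamma jitter of shape $\beta$ has order $\beta$.

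### 2.2 The decision task

As in [1], two independent pools fire at the known rates $\lambda_p=\lambda_0(1+c)$ and $\lambda_n=\lambda_0(1-c)$. The task is to identify the faster pool. A decision rule watches all $2N$ spike trains from time 0, stops at a stopping time, and makes a choice. It may be randomized.

Fix an accuracy $FC\in(\tfrac12,1)$. Let $DT_N(c)$ be the infimum of the mean decision time, averaged over the two hypotheses, among rules that are correct with probability at least $FC$ under each. Our measure of performance is the coefficient of $c^{-2}$ for weak stimuli:

$$\tau_N^-=\liminf_{c\to0}c^2DT_N(c),\qquad \tau_N^+=\limsup_{c\to0}c^2DT_N(c).$$

Every statement about $\tau_N$ applies to both. We write $\tau_N^{\rm pool}$ for the same quantities when the rule sees only the summed spike train of each pool. Thus $\tau_N\le\tau_N^{\rm pool}$.

Constants $C$, and those implied by $\lesssim$ and $\asymp$, may depend on $\Lambda$, $h$, $\lambda_0$ and $FC$. They never depend on $N$. Asymptotic statements refer to $N\to\infty$.

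### 2.3 The case of exact synchrony

Call a private spike, or the nonempty set of spikes from one event, a *cluster*. Clusters occur at rate $\lambda R_N$, where

$$R_N=bN+\int\big(1-(1-x)^N\big)\nu(dx)=\sum_{j=0}^{N-1}\int(1-x)^j\Lambda(dx).\tag{2}$$

Without jitter the clusters are visible, and their composition carries no information about $\lambda$. As observed in [1] for SIP and MIP, the sequential probability ratio test [11] then just counts clusters. Hence $\tau_N\asymp1/R_N$. This is of order $N^{-1}$ whenever $b>0$. It is of order $N^{-\alpha}$ if $b=0$ and $\Lambda$ has index $\alpha$.

## 3 Event rates and the saturation of decision making performance

As $N$ grows, $R_N$ increases to the total event rate $R_\infty=\int x^{-1}\Lambda(dx)$, which is infinite if $b>0$.

**Theorem 1.** *For every $\Lambda$ and $h$, we have $\tau_N\gtrsim1/R_N$. If $\hat h$ has no zeros and $R_\infty=\infty$, then $\tau_N^{\rm pool}\to0$.*

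The proof is in Appendix D.1. This is our first main result: *when $\hat h$ has no zeros, optimal performance saturates if and only if there are no private spikes and shared events occur at a finite rate.*

The signature proposed in [1] contrasts the geometrically decaying cumulants of MIP with the constant cumulants of SIP. By (1), this decay is governed by the largest events, whereas saturation is governed by the smallest. Read as a criterion for saturation, the signature fails in both directions. The following examples have pairwise correlation $\rho\in(0,\frac12)$. They apply both without jitter and under Theorem 1.

- If $\Lambda=(1-2\rho)\delta_0+2\rho\delta_{1/2}$, the cumulants decay geometrically, yet $\tau_N\to0$.
- If $\Lambda=(1-w)\delta_{\rho/2}+w\delta_1$ with $w=\rho/(2-\rho)$, the cumulants tend to a positive constant, yet performance saturates.

## 4 Jittered correlations and decision making performance

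### 4.1 A limit on all decision rules

We next ask how quickly performance can improve when it does not saturate. The jitter enters through its energy at high frequencies,

$$H(\omega)=\frac1{2\pi}\int_{|\xi|>\omega}|\hat h(\xi)|^2d\xi .$$

**Theorem 2.** *Suppose that $\Lambda(dx)\ge\ell(x)\,dx$ near 0, where $\ell(x)\to\infty$ as $x\to0$. There are constants $C$ and $C_1\ge24$, depending only on $\Lambda,h,\lambda_0,FC$, with the following property. Let $\omega\ge1$, $r\in(0,1]$ and an integer $K\ge1$ satisfy*

$$\text{(a)}\quad \Lambda(dx)\ge C_1K^{13}\omega\,dx\ \text{ on }(0,r],\qquad\qquad\text{(b)}\quad N^2(6r)^K\le1 .$$

*Then*

$$\frac1{\tau_N}\le C\left[1+\nu((r,1])+\Lambda([0,r])^2\,\frac{r^{-2}+NH(\omega)}{\omega}\right].\tag{3}$$

*For $\tau_N^{\rm pool}$, the same bound holds with $K=1$ and without condition (b).*

The proof is in Appendix B. The bound credits the observer with counting all events larger than $r$. A change in the remaining activity can be imitated, at frequencies below $\omega$, by slightly changing the sizes of small events. Only what is left at higher frequencies benefits from having $N$ neurons.

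As a first application, fix $\omega$ and take $r=N^{-1/4}$ and $K=9$. Both conditions hold for large $N$. Since $\nu((r,1])\le1/r$, we get $\limsup_N 1/(N\tau_N)\le CH(\omega)/\omega$. Letting $\omega\to\infty$ shows that $N\tau_N\to\infty$. So *if the density of $\Lambda$ diverges at zero, every bounded jitter density rules out the scaling $1/N$*, even if almost all spikes are private.

### 4.2 Jitter of finite order

For power-law event sizes and jitter of finite order, the bound (3) is sharp.

**Theorem 3.** *Let the jitter have order $\beta\ge1$.*

*(i) If $\Lambda$ has index $\alpha\in(0,1)$ and $d=2+(2\beta-1)\alpha$, then*

$$\tau_N\asymp\tau_N^{\rm pool}\asymp\begin{cases}N^{-(2-\alpha)/d},&b>0,\\ N^{-\alpha/d},&b=0.\end{cases}$$

*(ii) If $\nu$ is finite and $b>0$, then $\tau_N\asymp\tau_N^{\rm pool}\asymp N^{-1}$.*

The proof is in Appendices D.2–D.4. For example, take $\alpha=\frac12$. Exponential jitter of any width changes $N^{-1}$ to $N^{-3/5}$ when $b>0$, and $N^{-1/2}$ to $N^{-1/5}$ when $b=0$.

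This is our second main result: *with power-law event sizes, the smoothness of the jitter sets the exponent of optimal performance.* Since (1) does not involve $h$, even the long-window cumulants of all orders do not determine this exponent.

The exponents have a simple interpretation. Events of size $r=\omega^{-1/\alpha}$ occur about once in a time $1/\omega$. They can be resolved on that time scale if $r^2NH(\omega)\gtrsim1$. The finest usable frequency $\omega_N$ therefore satisfies

$$NH(\omega_N)\asymp\omega_N^{2/\alpha}.$$

Part (i) says that $1/\tau_N\asymp\omega_N$ without private spikes, and $1/\tau_N\asymp\omega_N^{2/\alpha-1}$ with them.

### 4.3 Gaussian jitter

For Gaussian jitter, $\omega_N$ is only of order $\sqrt{\log N}$.

**Theorem 4.** *Let $h$ be Gaussian, with any positive variance.*

*(i) If $\Lambda$ has index $\alpha\in(0,1)$, then*

$$(\log N)^{-27/\alpha}\lesssim\tau_N\le\tau_N^{\rm pool}\asymp\begin{cases}(\log N)^{1/2-1/\alpha},&b>0,\\ (\log N)^{-1/2},&b=0.\end{cases}$$

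*(ii) If $\nu$ is finite and $b>0$, then $\tau_N$ and $\tau_N^{\rm pool}$ are both $N^{-1+o(1)}$.*

This too is proved in Appendices D.2–D.4. We have not optimized the number 27.

To see what this means for the additive model, let $\Lambda'$ be the beta distribution with parameters $1-\alpha$ and $(1-\alpha)(1-\rho)/\rho$. It has index $\alpha$ and mean $\rho$. For any $\theta\in(0,1)$, put

$$\Lambda_\theta=(1-\theta)\big[(1-\rho)\delta_0+\rho\delta_1\big]+\theta\Lambda'.$$

This population has the same rates and pairwise correlations as SIP. Each of its cumulants is within $\theta\lambda$ of the SIP value. The orders of $\tau_N$ are as follows.

| | No jitter | Gaussian jitter |
|---|---|---|
| SIP | $N^{-1}$ | $N^{-1+o(1)}$ |
| $\Lambda_\theta$ | $N^{-1}$ | between two negative powers of $\log N$ |

This is our third main result: *two arbitrarily small perturbations of the additive model together reduce the benefit of $N$ neurons to a power of $\log N$, for every decision rule.*

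## 5 Nonlinear computations and optimal performance

All our upper bounds on decision time come from one computation. Given a real filter $f$, form for each pool

$$U(t)=\prod_{\text{spikes }u}\big(1+if(u-t)\big)=\exp\sum_{\text{spikes }u}\log\big(1+if(u-t)\big).\tag{4}$$

This applies two real linear filters to the summed spike train, followed by a pointwise nonlinearity. Integrate $U$ for a fixed time, subtract the results for the two pools, and choose the hypothesis whose mean is nearer.

To describe its performance, put

$$\psi(t)=N\int h(u-t)f(u)\,du,\qquad e_x(t)=e^{ix\psi(t)}-1,\qquad\varepsilon=N\|f\|_1^2,$$

$$\Psi_0=ib\int\psi\,dt+\iint e_x(t)\,dt\,\nu(dx),\qquad S=\int\|e_x\|_2^2\,\nu(dx),\qquad V=\int\|e_x\|_1^2\,\nu(dx).$$

Note that $S=-2\operatorname{Re}\Psi_0$.

**Proposition 5.** *For each $C_0$ there is a constant $C$ such that, if $f\in L^1\cap L^2$ is real, $N\|f\|_2^2\le C_0$ and $|\Psi_0|>C\varepsilon$, then*

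$$\tau_N^{\rm pool}\le Ce^{CS}\frac{V+\varepsilon}{(|\Psi_0|-C\varepsilon)^2}.$$

The proof is in Appendix C. For power-law event sizes we choose $f$ to undo the jitter up to a frequency of order $\omega_N$. The nonlinearity then keeps large events from dominating the integral. This is the role played in [1] by counting a volley as one spike.

In the setting of Theorem 3, this circuit is within a constant factor of the ideal observer. Knowing which neuron fired each spike does not improve the exponent.

## 6 Discussion

Our results separate two issues. Under the assumptions of Theorem 1, the total event rate alone decides whether optimal performance saturates. The speed of improvement depends jointly on the abundance of small events and on the smoothness of the jitter. With a finite rate of shared events, the conclusion of [1] for the additive model survives both kinds of jitter studied here, at the level of exponents. With a power law of small events, it does not.

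Effects of triplet correlations on coding in finite populations were studied in [12]. Sublinear growth of a signal-to-noise ratio also arises from imprecise readout weights [13], whereas our limits hold for every readout.

The closest mathematical relatives are in statistics. The orders $\omega$ and $\omega^{2/\alpha-1}$ are those of the Fisher information about the scale and drift of a stable process sampled at frequency $\omega$ [14, 15]. The contrast between polynomial and logarithmic rates is familiar from density deconvolution [16]. Statistics based on characteristic functions, like (4), have been used for noisy Lévy processes [17]. In our setting no sampling frequency is given, and the unknown is a single number. The main new step, Theorem 2, shows that the unseen events impose an effective sampling frequency on every observer.

The results have several limitations. We take $c\to0$ before $N\to\infty$, and other orders of limits may behave differently. The constants depend on the jitter width and on $\theta$, so the theorems do not say at what population size the asymptotic laws take over. The pools are homogeneous, and the stimulus does not alter $\Lambda$ or $h$. For jitter whose transform has zeros, such as uniform jitter, Theorem 2 applies but we have not proved a matching bound. Finally, the exact power of $\log N$ in Theorem 4(i) remains open for observers who know which neuron fired each spike.

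## Appendix A: Sensitivity to added spikes

### A.1 Operators and norms

A *record* is a locally finite counting measure on $\{1,\dots,N\}\times\mathbb R$, and a *source* is a random record. Sums of sources are always independent sums. We write $X\supseteq X'$ if $X$ is distributed as $X'$ plus an independent source. Throughout, $G$ is a bounded measurable real function of a record. Define

$$\Delta_{n,u}G(Y)=G(Y+\delta_{(n,u)})-G(Y),\qquad D_{n,t}=\int h(u-t)\Delta_{n,u}\,du,\qquad P_k(t)=\sum_nD_{n,t}^k,$$

$$B_{t,x}=\prod_m(1+xD_{m,t}),\qquad B^{(n)}_{t,x}=\prod_{m\ne n}(1+xD_{m,t}),\qquad A_{t,x}=B_{t,x}-1 .$$

Thus $B_{t,x}$ adds the spikes of one event and averages over them, and $B^{(n)}_{t,x}$ does so given that neuron $n$ does not join. These operators are convolutions with finite signed measures, so they commute.

Let $O=(O_z)$ be a family of such operators, and let $\mu$ be a measure on its index set. Define

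$$\|O\|_{X,\mu}^2=\sup_G\int\big(EO_zG(X)\big)^2\mu(dz),\qquad\|O\|_{X,\infty}=\sup_G\sup_z\big|EO_zG(X)\big|,$$

where the suprema are over $G$ with $EG(X)^2\le1$. We use three rules.

**(N1)** *Both norms obey the triangle inequality, and neither increases when an independent source is added to $X$.* For the second claim, condition on the added source and use Jensen's inequality.

**(N2)** *Products satisfy*

$$\|(O_zO'_z)\|_{X+X',\mu}\le\|O\|_{X,\mu}\|O'\|_{X',\infty},\qquad\|(O_zO'_{z'})\|_{X+X',\mu\otimes\mu'}\le\|O\|_{X,\mu}\|O'\|_{X',\mu'}.$$

Indeed, put $G_z(Y)=EO_zG(X+Y)$. Then $EO_zO'_{z'}G(X+X')=EO'_{z'}G_z(X')$. Apply the bound for $O'$ to $G_z$, and then use $\int G_z(Y)^2\mu(dz)\le\|O\|_{X,\mu}^2\,EG(X+Y)^2$.

**(N3)** *Let $X$ be the sum of a Poisson process of clusters with intensity $\mu$, and let $T_z$ add the cluster $z$. Then $\|T-1\|_{X,\mu}\le1$.* This standard bound follows from the Mecke formula [18]. For $a\in L^1(\mu)\cap L^2(\mu)$, that formula gives

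$$\int a(z)\,E(T_z-1)G(X)\,\mu(dz)=E\Big[G(X)\Big(\sum_ja(z_j)-\int a\,d\mu\Big)\Big],$$

and the last factor has mean zero and variance $\int a^2d\mu$.

Suppose that $X$ contains events with intensity $dt\,m(dx)$. Averaging (N3) over the spikes of each event gives

$$\|A\|_{X,dt\,m}\le1,\qquad\|B^{(n)}-1\|_{X,dt\,m}\le\sqrt2 .\tag{5}$$

For the second bound we require $m$ to be supported on $(0,\frac12]$, so that neuron $n$ stays out with probability at least $\frac12$.

All of this remains valid if $G$ is restricted to functions of the summed spike train.

### A.2 From sensitivity to decision time

Let $X_\lambda$ be the record of one pool at rate $\lambda$, and put

$$\mathcal L_t=bP_1(t)+\int A_{t,x}\,\nu(dx).$$

**Lemma 6.** *If $\|\mathcal L\|^2_{X_\lambda,dt}\le F$ for all $\lambda\in[\lambda_0/2,2\lambda_0]$, then $\tau_N\gtrsim1/(1+F)$. If the hypothesis holds for functions of the summed train, the conclusion holds for $\tau_N^{\rm pool}$.*

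*Proof.* Jittering the private spikes does not change their law. So $X_\lambda$ is the sum of a Poisson process of clusters $(t,z)$ with intensity $\lambda\,dt\,\pi(dz)$, where $z$ lists the spikes relative to the event time $t$. Here $\pi$ has mass $R_N$, and $\mathcal L_t=\int(T_{t,z}-1)\pi(dz)$.

Let $0\le G\le1$ depend only on the spikes in $[0,T]$. The clusters that meet $[0,T]$ have $dt\,\pi$-measure at most $NT$. Differentiating the Poisson series gives

$$\frac{d}{d\lambda}EG(X_\lambda)=\iint E(T_{t,z}-1)G(X_\lambda)\,\pi(dz)\,dt .$$

The range $t\in[-T,2T]$ contributes at most $\sqrt{3TF}$ in absolute value. The other clusters that meet $[0,T]$ have measure at most $NT\Pr(|J|>T)$. This is at most $T$ for $T$ large, and then by (N3) they contribute at most $\sqrt{T/\lambda}$.

Integrate in $\lambda$, changing one pool at a time. For $c\le\frac12$ and large $T$, the two hypotheses restricted to $[0,T]$ are within total variation distance $Cc\sqrt{(1+F)T}$.

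Now take a rule with accuracy $FC$ and mean time $DT$. It chooses the first hypothesis by time $T$ with probability at least $FC-2DT/T$ if that hypothesis is true, and at most $1-FC$ otherwise. Hence

$$2FC-1-2DT/T\le Cc\sqrt{(1+F)T}.$$

Choose $T$ so that the right side equals $FC-\frac12$. Then $T\asymp c^{-2}/(1+F)$, which is large enough when $c$ is small, and $DT\ge(2FC-1)T/4$. ∎

## Appendix B: Proof of Theorem 2

We split the shared events into independent sources, each of which masks part of the effect of $\mathcal L$. Let $L(s,\eta)$ be the source whose events have intensity $(\eta/s)\,dt\,dx$ on $\mathbb R\times(0,s]$. We call it a *layer*. The sum $\sum_{j\ge0}L(2^{-j}s,\eta)$ has event intensity at most $2\eta\,dt\,dx/x$ on $(0,s]$.

Since $\Lambda$ is a probability measure, condition (a) implies

$$r\le(24K^{13}\omega)^{-1}.\tag{6}$$

We write $\Theta=r^{-2}+NH(\omega)$. Constants in this appendix do not depend on $K$, $\omega$ or $r$.

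### B.1 Masking single spikes

Put $\eta_0=16\|h\|_2^2$ and $Z(s)=\sum_{j\ge0}L(2^{-j}s,\eta_0)$. Norms of the family $\Delta$ are taken with counting measure in $n$ and Lebesgue measure in $u$.

**Lemma 7.** *For $s\le\frac12$, we have $\|\Delta\|_{Z(s)}^2\le6/(s\|h\|_2^2)$.*

*Proof.* Start from the identity

$$\Delta_{n,u}=\Delta_{n,u}B^{(n)}_{t,x}-\Delta_{n,u}\big(B^{(n)}_{t,x}-1\big).$$

Average it over $t$ with density $h(u-t)$, and over $x$ uniform on $[s/2,s]$. Write the result as $\Delta_{n,u}=O_{n,u}-\Delta_{n,u}O'_{n,u}$. We bound $O$ and $O'$ using the source $L=L(s,\eta_0)$.

Fix $(t,x)$. Let $\zeta_1,\dots,\zeta_N$ be the independent responses of the neurons to this event, each either a spike time or "no spike". Let $\Phi(\zeta)$ be the change in $EG(L)$ when these spikes are added. The conditional means of $\Phi$ given $\zeta_n=u$ and given no spike differ by $E\Delta_{n,u}B^{(n)}_{t,x}G(L)$. Therefore

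$$E_\zeta\Phi^2\ge\sum_n\operatorname{Var}E[\Phi\mid\zeta_n]\ge x(1-x)\sum_n\int h(u-t)\big(E\Delta_{n,u}B^{(n)}_{t,x}G(L)\big)^2du .$$

On $[s/2,s]$ we have $x(1-x)\ge s/4$. Integrate over $(t,x)$, and use (N3) and Jensen's inequality. This gives $\|O\|_L^2\le8/(s\eta_0)$. Also, (5) and Cauchy–Schwarz give $\|O'\|^2_{L,\infty}\le4\|h\|_2^2/\eta_0=\frac14$.

Since $Z(s)=L+Z(s/2)$, rules (N1) and (N2) yield

$$\|\Delta\|_{Z(s)}\le(2s\|h\|_2^2)^{-1/2}+\tfrac12\|\Delta\|_{Z(s/2)}.$$

The one-spike clusters of $L$ form independent Poisson trains, with rate at least $2^{-N}\eta_0s$ for each neuron. By (N3), $a_*=\sup_{s\le1/2}\sqrt s\,\|\Delta\|_{Z(s)}$ is therefore finite. The last display gives $a_*\le(\sqrt2\|h\|_2)^{-1}+a_*/\sqrt2$, so $a_*^2\le6/\|h\|_2^2$. ∎

Fix $r_0\le\frac12$ so that $(\lambda_0/4)\Lambda(dx)\ge2\eta_0\,dx$ on $(0,r_0]$. Let $Z$ be the sum of $Z(r_0)$ and $K$ copies of $Z(r)$. Apply the second part of (N2) repeatedly, and keep only the terms in which all neuron indices agree. For $X\supseteq Z$, $EG(X)^2\le1$ and $k\le K+1$, we obtain

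$$\sum_n\int\big(E\Delta_{n,u_1}\cdots\Delta_{n,u_k}G(X)\big)^2du_1\cdots du_k\le C\Big(\frac6{r\|h\|_2^2}\Big)^{k-1}.\tag{7}$$

### B.2 High frequencies

Fix a real, even Schwartz function $\chi$ with $0\le\hat\chi\le1$, such that $\hat\chi=1$ on $[-1,1]$ and $\hat\chi=0$ outside $[-2,2]$. Write $\chi_\Omega(t)=\Omega\chi(\Omega t)$.

**Lemma 8.** *Let $X\supseteq Z$, $EG(X)^2\le1$ and $g_k(t)=EP_k(t)G(X)$. For $k\le K+1$,*

$$\|D_n^k\|^2_{X,\infty}\le C(6/r)^{k-1},\qquad\|g_k\|_2^2\le CN(6/r)^{k-1}.\tag{8}$$

*For $k\le K$,*

$$\|g_k-\chi_{K\omega}*g_k\|_\infty^2\le CNk(6/r)^{k-1}H(\omega).\tag{9}$$

*Proof.* The first bound follows from (7) by Cauchy–Schwarz. Next, $g_k(t)=\int\Phi(u)\prod_lh(u_l-t)\,du$ for a function $\Phi$ on $\mathbb R^k$, and $\|\Phi\|_2^2$ is at most $N$ times the right side of (7). Let $\varrho(t)=\int h(u)h(u-t)\,du$. For every finite signed measure $a$,

$$\Big(\int g_k\,da\Big)^2\le\|\Phi\|_2^2\iint\varrho(t-t')^k\,a(dt)\,a(dt').$$

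Since $\|\varrho^k\|_1\le\|h\|_2^{2k-2}$, duality gives the second bound in (8).

The double integral also equals $\|h\|_2^{2k}E|\hat a(\Xi_1+\dots+\Xi_k)|^2$, where the $\Xi_l$ are independent with density $|\hat h|^2/(2\pi\|h\|_2^2)$. Take $a=\delta_t-\chi_{K\omega}(t-\cdot)$. Then $|\hat a|\le1$, and $\hat a$ vanishes on $[-K\omega,K\omega]$. The expectation is thus at most $k\Pr(|\Xi_1|>\omega)=kH(\omega)/\|h\|_2^2$. This proves (9). ∎

Define an operator that is a polynomial of degree less than $K$ in $x$:

$$\Gamma_{t,x}=\sum_{k=1}^K(-x)^{k-1}P_k(t).$$

For $s\le r$, put

$$M(X,s)=\sup_{0\le x\le s}\|\Gamma_{\cdot,x}\|_{X,dt},\qquad M_\infty(X,s)=\sup_{0\le x\le s}\|\Gamma_{\cdot,x}\|_{X,\infty}.$$

By (6), $6r\le\frac14$, so the bounds of Lemma 8 can be summed over $k$. Also $\|\chi_{K\omega}\|_2=C\sqrt{K\omega}$. For $X\supseteq Z$ we obtain

$$M(X,s)\le C\sqrt N,\qquad M_\infty(X,s)\le C\sqrt{K\omega}\,M(X,s)+C\sqrt{NH(\omega)}.\tag{10}$$

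### B.3 Changing the size of an event

We have $\partial_xA=\sum_nD_nB^{(n)}$ and $B^{(n)}=B-xD_nB^{(n)}$. Substituting the second identity into the first $K$ times gives

$$\partial_xA=\Gamma+(-x)^KP_{K+1}+W,\qquad W=A\Gamma+(-x)^K\sum_n(B^{(n)}-1)D_n^{K+1}.\tag{11}$$

For $X\supseteq Z$, (8) and condition (b) give

$$r^K\|P_{K+1}\|_{X,dt}\le C,\qquad r^K\sum_n\|D_n^{K+1}\|_{X,\infty}\le C.\tag{12}$$

This is the only use of (b).

For functions of the summed train, (12) holds with $K=1$ and without (b). Indeed, $\Delta_{n,u}=\Delta_u$ then does not depend on $n$. Keeping all $N^2$ terms in (N2) gives

$$\iint\big(N\,E\Delta_u\Delta_{u'}G(X)\big)^2du\,du'\le C/r .$$

The proof of (8) now bounds both quantities in (12) by $C\sqrt r$. The rest of the argument is the same in the two cases.

Let $Y$ be a source with event intensity $dt\,m(dx)$, where $m$ is supported on $(0,s]$ and $s\le r$. By (5), (12) and (N2),

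$$\|W\|_{X+Y,\,dt\,m}\le M_\infty(X,s)+C\qquad(X\supseteq Z).\tag{13}$$

### B.4 Each layer halves the sensitivity

We first need weights that reproduce polynomials. For each $y\in[0,1]$ there is a polynomial $w$ with $w(0)=w(1)=0$ such that

$$\int_0^1wq\,dx=q(y)\quad(\deg q<K),\qquad\|w\|_\infty\le CK^4,\qquad\|w'\|_\infty\le CK^6.\tag{14}$$

To see this, recall Markov's inequality $\|q'\|_\infty\le2K^2\|q\|_\infty$ on $[0,1]$. It shows that $|q|\ge\|q\|_\infty/2$ on an interval of length $1/(4K^2)$. Hence $\|q\|_\infty^2\le CK^4\int x(1-x)q^2dx$.

Let $q_y$ represent evaluation at $y$ in the inner product with weight $x(1-x)$. Then $\|q_y\|_\infty^2\le CK^4q_y(y)$, so $\|q_y\|_\infty\le CK^4$. The function $w=x(1-x)q_y$ satisfies (14).

**Lemma 9.** *Let $\eta=C_2K^{12}\omega$, with $C_2$ a sufficiently large constant. For $X\supseteq Z$ and $s\le r$,*

$$M\big(X+L(s,\eta),s\big)\le\tfrac12M(X,s)+C\,\frac{s^{-1}+\sqrt{NH(\omega)}}{\sqrt\omega}.$$

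*Proof.* Let $y\in[0,s]$, and take the weight (14) for the point $y/s$. Then $\Gamma_{t,y}=\int_0^sw(x/s)\Gamma_{t,x}\,dx/s$. Substitute (11) and integrate by parts:

$$\Gamma_{t,y}=-\frac1s\int_0^sw'(x/s)A_{t,x}\frac{dx}s-\int_0^sw(x/s)\big[(-x)^KP_{K+1}(t)+W_{t,x}\big]\frac{dx}s .$$

Apply Cauchy–Schwarz in $x$, and then (5), (12) and (13) with $m(dx)=\eta\,dx/s$. This gives

$$M\big(X+L(s,\eta),s\big)\le\frac{CK^6}{s\sqrt\eta}+CK^4+\frac{CK^4}{\sqrt\eta}\big(M_\infty(X,s)+C\big).$$

Now insert (10). The coefficient of $M(X,s)$ is at most $C/\sqrt{C_2}$, which is at most $\frac12$ for large $C_2$. By (6), $K^4\le1/(s\sqrt\omega)$, so the other terms have the stated size. ∎

We apply the lemma at every dyadic scale. Let $X_j$ be the sum of $Z$ and of $5K$ copies of $L(2^{-l}r,\eta)$ for each $l\ge j$. Put $M_j=M(X_j,2^{-j}r)$.

By Chebyshev's extremal inequality, a polynomial of degree less than $K$ satisfies $\sup_{[0,s]}|q|\le6^K\sup_{[0,s/2]}|q|$. Apply this to $y\mapsto\int a(t)E\Gamma_{t,y}G(X)\,dt$ with $\|a\|_2=1$. It shows that $M(X,s)\le6^KM(X,s/2)$. Using Lemma 9 a total of $5K$ times, we find

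$$M_j\le2^{-5K}6^KM_{j+1}+C2^j\sqrt{\Theta/\omega}\le\tfrac14M_{j+1}+C2^j\sqrt{\Theta/\omega}.$$

By (10), the $M_j$ are bounded uniformly in $j$. We may therefore iterate. Together with (10), this gives

$$M(X_0,r)^2\le C\Theta/\omega,\qquad M_\infty(X_0,r)^2\le CK\Theta.\tag{15}$$

### B.5 Completion of the proof

Let $Y$ have event intensity $K\omega\,dt\,dx/x$ on $(0,r]$. We claim that the pool's record $X_\lambda$ contains $X_0+Y$ for every $\lambda\ge\lambda_0/2$. By the choice of $r_0$, half of its event intensity covers $Z(r_0)$. The other sources together need at most

$$(2K\eta_0+10K\eta+K\omega)\,dt\,dx/x\quad\text{on }(0,r].$$

By (a), the other half covers this if $C_1$ is large.

Put $\bar\nu(y)=\nu((y,r])$. Since $A_{t,0}=0$ and $P_1(t)=\Gamma_{t,0}$, identity (11) gives

$$\mathcal L_t=\int_{(r,1]}A_{t,x}\,\nu(dx)+\Big[b\Gamma_{t,0}+\int_0^r\bar\nu(y)\big(\Gamma_{t,y}+(-y)^KP_{K+1}(t)\big)dy\Big]+\int_0^r\bar\nu(y)W_{t,y}\,dy .$$

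We bound the squared norm $\|\cdot\|^2_{X_\lambda,dt}$ of each of the three terms.

- By (5) and Cauchy–Schwarz, the first is at most $\nu((r,1])/\lambda$.
- We have $b+\int_0^r\bar\nu\,dy=\Lambda([0,r])$ and $\Theta\ge\omega$. By (12) and (15), the second is at most $C\Lambda([0,r])^2\Theta/\omega$.
- We have $y\bar\nu(y)\le\Lambda([0,r])$. By Cauchy–Schwarz, (13) and (15), the third is at most

$$CK\Theta\int_0^r\frac{y\bar\nu(y)^2}{K\omega}\,dy\le C\Lambda([0,r])^2\,\Theta/\omega .$$

Lemma 6 now gives (3). ∎

## Appendix C: Proof of Proposition 5

We may assume that $f$ is bounded and compactly supported. Indeed, truncation does not increase its norms, and $\Psi_0$, $S$ and $V$ are continuous in $\psi\in L^1$. The continuity follows from $|e^{ix\psi}-e^{ix\psi'}|\le x|\psi-\psi'|$ and $\int x\,\nu(dx)\le1$.

For bounded, compactly supported, complex $g$, the Poisson exponential formula gives

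$$E\prod_{\text{spikes }u}(1+g(u))=\exp\lambda\Big\{Nb\int g+\iint\Big[\Big(1+x\int h(u-t)g(u)\,du\Big)^N-1\Big]dt\,\nu(dx)\Big\}.$$

Put $\varphi=\psi/N$ and $\tilde e_x=(1+ix\varphi)^N-1$. Taking $g=if$ gives

$$EU(t)=e^{\lambda\Psi},\qquad\Psi=ib\int\psi\,dt+\iint\tilde e_x\,dt\,\nu(dx).$$

Taking $1+g(u)=(1+if(u))(1-if(u-s))$ gives $E\,U(0)\overline{U(s)}=|e^{\lambda\Psi}|^2e^{\lambda Q(s)}$, where

$$Q(s)=Nb\int f(u)f(u-s)\,du+\iint\Big[\tilde e_x(t)\overline{\tilde e_x(t-s)}+(z+z')^N-z^N\Big]dt\,\nu(dx),$$

$$z=(1+ix\varphi(t))(1-ix\varphi(t-s)),\qquad z'=x\int h(u-t)f(u)f(u-s)\,du-x^2\varphi(t)\varphi(t-s).$$

By Jensen's inequality, $\varphi^2\le\|h\|_\infty\|f\|_2^2\le C/N$. Likewise $|z'|\le C/N$. Hence $|z|\le1+C/N$ and $|(z+z')^N-z^N|\le CN|z'|$. The terms of $Q(s)$ other than the product of the $\tilde e_x$ therefore have total modulus at most $CN\|f\|_2^2\le C$. The integral of this modulus over $s$ is at most $C\varepsilon$.

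Next, $|\tilde e_x-e_x|\le CNx^2\varphi^2$, and $\|\varphi\|_2\le\min(\|f\|_2,\|h\|_2\|f\|_1)$. So

$$\|\tilde e_x-e_x\|_\infty\le Cx^2,\qquad\|\tilde e_x-e_x\|_1\le Cx^2\min(1,\varepsilon).$$

Combining these bounds,

$$|\Psi-\Psi_0|\le C\varepsilon,\qquad\|Q\|_\infty\le2S+C,\qquad\|Q\|_1\le C(V+\varepsilon).$$

Consequently, for $\lambda\le2\lambda_0$,

$$\operatorname{Var}\int_0^TU\,dt\le T|e^{\lambda\Psi}|^2\,\|e^{\lambda Q}-1\|_1\le CT|e^{\lambda\Psi}|^2e^{CS}(V+\varepsilon).$$

The difference of the two pools' integrals has mean $\pm T(e^{\lambda_p\Psi}-e^{\lambda_n\Psi})$. As $c\to0$, its modulus is asymptotic to $2c\lambda_0T|\Psi||e^{\lambda_0\Psi}|$. By Chebyshev's inequality, for small $c$ the rule that chooses the nearer mean errs with probability at most

$$\frac{Ce^{CS}(V+\varepsilon)}{c^2T|\Psi|^2}.$$

Choose $T$ to make this equal to $1-FC$. After a shift in time, the rule needs to observe for time $T$ plus the length of an interval supporting $f$. That length does not depend on $c$, so it does not affect $\tau_N^{\rm pool}$. ∎

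## Appendix D: Scaling with population size

### D.1 Proof of Theorem 1

Recall that $\mathcal L_t=\int(T_{t,z}-1)\pi(dz)$, where $\pi$ has mass $R_N\ge1$. Cauchy–Schwarz and (N3) give $\|\mathcal L\|^2_{X_\lambda,dt}\le R_N/\lambda$. The first claim follows from Lemma 6.

For the second, take $f=f_0/N$ with $f_0\in L^1\cap L^2$ fixed. Then $\psi$ does not depend on $N$, while $\varepsilon$ and $N\|f\|_2^2$ tend to zero. Whenever $\Psi_0\ne0$, Proposition 5 with $C_0=1$ gives

$$\limsup_N\tau_N^{\rm pool}\le Ce^{CS}V/|\Psi_0|^2.\tag{16}$$

Wiener's theorem states that the translates of an integrable function span a dense subspace of $L^1$ if its Fourier transform has no zeros. So the available $\psi$ are dense in real $L^1$. By continuity, (16) holds for every real $\psi\in L^1$ with $\Psi_0\ne0$.

Take $\psi=v1_{[0,\delta]}$, and put $\gamma(v)=\int(1-\cos vx)\,\nu(dx)$. Then $S=2\delta\gamma(v)$ and $V=2\delta^2\gamma(v)$. Letting $\delta\to0$ gives

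$$\limsup_N\tau_N^{\rm pool}\le\frac{C\gamma(v)}{\big|ibv+\int(e^{ivx}-1)\nu(dx)\big|^2}.$$

If $\nu$ is infinite, then $\gamma$ is unbounded, by Fatou's lemma applied to its averages over $[0,v]$. The right side is at most $C/\gamma(v)$, so its infimum is zero. If $\nu$ is finite and $b>0$, the right side tends to zero as $v\to\infty$. ∎

### D.2 Lower bounds on decision time in Theorems 3 and 4

The lower bounds in parts (ii) follow from Theorem 1 and $R_N\le N$.

Now let $\Lambda$ have index $\alpha$. Condition (a) holds with $r=c_0(K^{13}\omega)^{-1/\alpha}$, for a small constant $c_0$. We have $\nu((r,1])\lesssim r^{-\alpha}$. If $b=0$, we also have $\Lambda([0,r])\lesssim r^{1-\alpha}$. So for fixed $K$, provided that $NH(\omega)\lesssim\omega^{2/\alpha}$, the right side of (3) is

$$O(\omega^{2/\alpha-1})\ \text{ if }b>0,\qquad O(\omega)\ \text{ if }b=0.\tag{17}$$

*Jitter of order $\beta$.* Here $H(\omega)\lesssim\omega^{1-2\beta}$. Take $\omega=N^{\alpha/d}$ and a fixed $K>2d$. Then $NH(\omega)\lesssim\omega^{2/\alpha}$ and $r\asymp N^{-1/d}$, so (b) holds for large $N$. Now (17) gives the lower bounds in Theorem 3(i).

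*Gaussian jitter of variance $\sigma^2$.* Take $\omega=\sigma^{-1}\sqrt{\log N}$, so that $NH(\omega)\lesssim1$. With $K=1$, (17) gives the bounds for $\tau_N^{\rm pool}$. With $K=\lceil\log_2N\rceil$, condition (b) holds because $6r\le\frac14$. Then (3) gives $1/\tau_N\lesssim r^{-2}\lesssim(\log N)^{27/\alpha}$.

### D.3 Upper bounds for power-law event sizes

Let $\omega$ be large, and put $v=\omega^{1/\alpha}$. We choose $f$ so that $\psi(t)=v\chi(\omega t)$, namely

$$\hat f(\xi)=\frac{v}{N\omega}\,\frac{\hat\chi(\xi/\omega)}{\hat h(-\xi)}.$$

Since $\nu((x,1])\lesssim x^{-\alpha}$, we have $\int\min(1,xy)\,\nu(dx)\lesssim y^\alpha$ for all $y\ge0$. It follows that

$$\iint|e_x|\,dt\,\nu(dx)\lesssim\int|\psi|^\alpha dt\lesssim1 .$$

Thus $S\lesssim1$ and $\Psi_0=ib\,\omega^{1/\alpha-1}+O(1)$.

The lower bound on the density of $\Lambda$ gives $\gamma(y)\gtrsim|y|^\alpha$ for large $|y|$. Since $\chi(0)>0$, we get $|\Psi_0|\ge\int\gamma(\psi(t))\,dt\gtrsim1$. By Minkowski's inequality,

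$$V^{1/2}\le\int\Big(\int|e_x(t)|^2\nu(dx)\Big)^{1/2}dt\lesssim\int|\psi|^{\alpha/2}dt\lesssim\omega^{-1/2}.$$

Suppose that

$$N\|f\|_2^2\lesssim1,\qquad\varepsilon\lesssim1/\omega.\tag{18}$$

Then Proposition 5 gives $\tau_N^{\rm pool}\lesssim\omega^{1-2/\alpha}$ if $b>0$, and $\tau_N^{\rm pool}\lesssim\omega^{-1}$ if $b=0$. These match (17). It remains to check (18) for $\omega$ of the same order as in D.2. We use Carlson's inequality, $\|f\|_1^2\lesssim\|\hat f\|_2\|\hat f'\|_2$.

*Jitter of order $\beta$.* For $|\xi|\le2\omega$, we have $|1/\hat h|\lesssim\omega^\beta$ and $|(1/\hat h)'|\lesssim\omega^{\beta-1}$. Hence

$$\|\hat f\|_2+\omega\|\hat f'\|_2\lesssim v\,\omega^{\beta-1/2}/N .$$

For $\omega=N^{\alpha/d}$ the right side equals $N^{-1/2}$, and (18) follows.

*Gaussian jitter.* Take $\omega=(4\sigma)^{-1}\sqrt{\log N}$. For $|\xi|\le2\omega$, we have $|1/\hat h|\le N^{1/8}$ and $|(1/\hat h)'|\lesssim\omega N^{1/8}$. So $N\|f\|_2^2$ and $\varepsilon$ are both at most $N^{-3/4+o(1)}$, and (18) holds.

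### D.4 Upper bounds for a finite rate of shared events

Let $\nu$ be finite and $b>0$.

*Jitter of order $\beta$.* Take $\psi=\sqrt N\psi_0$, where $\psi_0$ is real, smooth and compactly supported, with integral 1. This corresponds to $f=f_0/\sqrt N$ with $\hat f_0(\xi)=\hat\psi_0(\xi)/\hat h(-\xi)$. By Carlson's inequality, $f_0\in L^1\cap L^2$. The quantities $N\|f\|_2^2$, $\varepsilon$, $S$ and $V$ are bounded, and $|\Psi_0|\ge b\sqrt N-C$. Proposition 5 gives $\tau_N^{\rm pool}\lesssim1/N$.

*Gaussian jitter.* Take $f=N^{-1/2}1_{[0,1]}$, so that $N\|f\|_2^2=\varepsilon=1$. Then $\|e_x\|_1\le\int\min(2,|\psi|)\,dt\lesssim\sqrt{\log N}$. Hence $S\lesssim\sqrt{\log N}$, $V\lesssim\log N$ and $|\Psi_0|\ge b\sqrt N-C\sqrt{\log N}$. Proposition 5 gives $\tau_N^{\rm pool}\lesssim e^{C\sqrt{\log N}}/N$.

This completes the proofs of Theorems 3 and 4. ∎
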